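# Optimal Convergence Time of Deterministic Anonymous Convex Optimization in Multi-agent Systems with Communication Delays

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider $m$ agents that minimize the average of $L$-Lipschitz convex functions over $B$-strongly connected time-varying digraphs, with fixed link delays of at most $\tau$. As in push-sum, the agents are deterministic, have no identifiers, and know their out-degrees. Message size is unrestricted. For push-sum dual averaging, the guarantee of [1] is exponential in $\Omega=(m-1)B+m(\tau+1)$.

Let $R$ bound the norm of a minimizer, let $\kappa=RL/\varepsilon$, and let $D$ be the time in which information can cross the network. We give an algorithm that uses no network parameter and reaches accuracy $\varepsilon$ in $\mathcal O(\kappa^2+D\kappa+\Omega)$ steps. This is optimal in the worst case over networks and dimensions whenever $m\ge400$, $\kappa\ge100$ and $B+3\le D\le\Omega$. With identifiers the last term disappears.

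We also study networks in which one agent hears all the others directly. For constant $D$ and a suitable polynomial bound on $m$, the optimal worst-case time has order $\kappa^2+\tau\kappa$ if the graph may vary. If the graph is fixed, it has order $\kappa^2+\tau\kappa^{2/3}$, up to a logarithmic factor.

**Index Terms.** Distributed optimization, multi-agent system, communication delays, anonymous networks, lower bounds.

## I. Introduction

Sensor fields, vehicle fleets and learning systems often consist of many identical devices that must agree on one decision. Their links are directed, change over time, and differ widely in latency. A designer would like to know how much the slowest link matters.

Distributed subgradient methods [2] and distributed dual averaging [3] are the standard tools for nonsmooth convex problems. Accuracy $\varepsilon$ requires order $\kappa^2$ subgradient steps [4] and order $\kappa$ communication rounds [5]. Both are attained on fixed networks in [6], [7], and on time-varying networks with balanced gossip matrices in [8].

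Push-sum methods [9], [10] work on unbalanced digraphs with very little information. All agents run the same deterministic program, broadcast to unnamed neighbours, and need only their out-degrees. This anonymous model has also been studied in its own right. Its power to compute averages on fixed digraphs is analyzed in [11], [12]. History trees [13] give averages in a linear number of rounds, also on directed dynamic networks [14], and termination is studied in [15]. For counting in undirected dynamic networks of constant diameter, [16] proves a logarithmic lower bound.

The fixed delay model appears in [17]. Wang, Xu, Yuan, Zhang and Zhang [1] apply it to push-sum distributed dual averaging (PS-DDA) on time-varying digraphs. They prove an $\mathcal O(T^{-1/2})$ error bound with a constant exponential in $\Omega$, and infer that the maximum link delay governs convergence. An upper bound for one method cannot establish this as a property of the problem. For agents with identifiers it is in fact false, because they can route around slow links and only shortest-path delays matter [7], [18].

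This article determines the role of the maximum delay for all algorithms that use the same information as PS-DDA. The contributions are as follows.

1. We give an anonymous algorithm with convergence time $\mathcal O(\kappa^2+D\kappa+\Omega)$. Beyond its effect on $D$, the maximum delay enters only through an additive term that does not depend on the accuracy.
2. We prove a matching worst-case lower bound in the parameter range stated in the abstract. In particular, order $m\tau$ steps can be necessary although any agent can reach any other in four steps.
3. We separate fixed from time-varying graphs, on networks of polynomial size and constant $D$ where one average costs $\mathcal O(\tau)$ steps. On time-varying graphs the maximum delay must be paid order $\kappa$ times. On fixed graphs, order $\kappa^{2/3}$ times is necessary and, up to a logarithm, sufficient.

Section II presents the model and the algorithms. Section III states and proves the results. Section IV gives two examples, and Section V concludes.

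*Notations:* $\|\cdot\|$ is the Euclidean norm and $(a)_+=\max\{a,0\}$. The letters $c$ and $c'$, and the constants hidden in $\mathcal O$ and $\Theta$, are positive and absolute. In the lower bounds, a link is *fast* if its delay is $0$ and *slow* if its delay is $\tau$.

## II. Preliminaries and Formulation

### A. Problem Formulation

The agents $1,\dots,m$, with $m\ge2$, communicate over digraphs $\mathcal G(t)=(\mathcal V,\mathcal E(t))$ without loops or parallel links. They solve

$$\min_{x\in\mathcal X} f(x)=\frac1m\sum_{i=1}^m f_i(x).\tag{1}$$

**Assumption 1.** For every integer $k\ge0$, the union of the graphs $\mathcal G(t)$ over the *block* $kB\le t<(k+1)B$ is strongly connected. Each ordered pair $(i,j)$ has a fixed delay $\tau_{ij}\in\{0,\dots,\tau\}$.

**Assumption 2.** Each $f_i:\mathbb R^d\to\mathbb R$ is convex and $L$-Lipschitz. The set $\mathcal X$ is closed, convex and contains $0$. Problem (1) has a solution $x^*$ with $\|x^*\|\le R$.

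Both assumptions hold throughout. We write $\kappa=RL/\varepsilon\ge1$ and $\Omega=(m-1)B+m(\tau+1)$.

### B. Delay and Information Model

Step $t=0,1,\dots$ lasts from time $t$ to time $t+1$. In it, each agent $i$ does the following, in order.

1. It may query a point $x\in\mathcal X$, and then receives $f_i(x)$ and a subgradient.
2. It learns its out-degree in $\mathcal G(t)$ and sends one message, the same on all its out-links.
3. It receives the multiset of messages that are due. A message sent on $(j,i)$ in step $s$ is due in step $s+\tau_{ji}$.

The *history* $h_i(t)$ lists the observations of $i$ in each step before time $t$. An *algorithm* is one deterministic rule, shared by all agents, that turns observations into queries, messages and estimates $\hat x_i(t)\in\mathcal X$. Memory and messages are unrestricted, and arithmetic is exact. PS-DDA with a common starting point is such an algorithm.

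Fix an algorithm and a network. The *convergence time* $T_\varepsilon$ is the least $T$ such that $f(\hat x_i(t))-f(x^*)\le\varepsilon$ for all $i$ and all $t\ge T$, on every instance of every dimension.

An integer $D$ is a *flooding time* if, for every $t$, information held by any agent at time $t$ can be relayed to all agents by time $t+D$. Put $\Delta=2B+\tau$. Any $\Delta$ consecutive steps contain a block together with the delivery of all its messages. Hence $(m-1)\Delta\le2\Omega$ is always a flooding time, although much smaller ones may exist.

A *census* starts with one label at each agent and ends with every agent knowing the fraction of agents that hold each label. A *collector* is an agent that has an in-link from every other agent in every step.

If there is a collector and $\tau,D$ are known, a census takes $\tau+1+D$ steps. Every agent sends its label once and waits for delivery. It then floods the multiset formed by its own label and those received. The largest of these multisets is the complete one.

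### C. The Algorithms

Both algorithms use the following routine, a form of the sliding procedure of [6]. Its inputs are a convex $L$-Lipschitz function $\varphi$, a centre $y\in\mathbb R^d$, a point $x^0\in\mathcal X$, and parameters $\beta>0$ and $n\ge1$. For $s=0,\dots,n-1$, it obtains $g^s\in\partial\varphi(x^s)$ and sets

$$x^{s+1}=\arg\min_{x\in\mathcal X}\Big\{\langle g^s,x\rangle+\frac\beta2\|x-y\|^2+\frac{\beta n}2\|x-x^s\|^2\Big\}.\tag{2}$$

It returns $\bar x=\frac1n\sum_{s=1}^n x^s$. The first call starts at $0$, and each later call starts at the last point $x^n$ of the previous call.

**Algorithm 1 (any network).** Put $N=n=\lceil4\kappa\rceil$, $\beta=L/R$ and $z(0)=v_i(0)=0$. In round $k=1,\dots,N$, agent $i$ applies (2) to $f_i$ with centre $z(k-1)+v_i(k-1)$ and obtains $\bar x_i(k)$. It then makes the ADMM update

$$z(k)=\frac1m\sum_{j=1}^m\bar x_j(k),\qquad v_i(k)=v_i(k-1)+z(k)-\bar x_i(k).\tag{3}$$

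The result is $\hat x=\frac1N\sum_{k=1}^N z(k)$.

The difficulty is the average in (3). Flooding reveals which values occur, but not how many agents hold each of them.

*Counting inequalities.* Every agent sends $h_i(t)$ in every step $t$. Let $\mathcal P_t$ be the partition of the agents by their histories at time $t$. These partitions become finer as $t$ grows, and they form the history tree of [13].

For $U\in\mathcal P_t$ and a message $h$, let $\mathrm{sent}_U(h)$ and $\mathrm{rec}_U(h)$ be the numbers of copies of $h$ that one member of $U$ has sent and received before time $t$. Both can be read from the history of $U$. Let $\mathcal K_t$ be the set of probability vectors $(a_U)_{U\in\mathcal P_t}$ such that

$$\sum_{U\in\mathcal P_t}a_U\big(\mathrm{sent}_U(h)-\mathrm{rec}_U(h)\big)\ge0\quad\text{for every message }h.\tag{4}$$

The true fractions $|U|/m$ belong to $\mathcal K_t$. Suppose for now that the agents know some $\hat D\ge D$. At time $t+\hat D$, each of them knows all histories of time $t$ and can compute $\mathcal K_t$.

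*Averaging.* Let $t_k$ be the time at which the local steps of round $k$ end. Let $\mathcal Q_k$ partition the agents by the lists $(\bar x_i(1),\dots,\bar x_i(k))$, with $\mathcal Q_0=\{\mathcal V\}$. It is coarser than $\mathcal P_{t_k}$.

- If $\mathcal Q_k=\mathcal Q_{k-1}$, the fractions of its classes are already known. Put $s_k=t_k$.
- Otherwise, let $s_k$ be the first $t\ge t_k$ at which $\mathcal K_t$ is a single point.

At time $s_k+\hat D$, all agents compute $z(k)$ exactly and start the next round.

*Removing $\hat D$.* For $l=1,2,\dots$, the agents make a fresh attempt during the steps $2^l\le t<2^{l+1}$, with $\hat D=\lfloor2^{l-1}/N\rfloor$. An agent that completes the attempt adopts its result at time $2^{l+1}$. Otherwise it keeps its previous estimate, which is initially $0$.

**Algorithm 2 (fixed digraph).** Suppose that $\mathcal G(t)$ is constant, that $D$ and $m$ are known, and that a census takes $S$ steps. An upper bound on $m$ may be used in place of $m$.

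In this algorithm all agents query the same points. A *class* is a maximal set of agents that have received the same oracle answers so far.

For $C\subseteq\mathcal V$, let $W_j(0)=1$ if $j\in C$ and $W_j(0)=0$ otherwise, and define

$$W_j(s+1)=W_j(s)+\sum_{(i,j)\in\mathcal E,\ \tau_{ij}\le s}W_i(s-\tau_{ij}),\qquad \mu(C)=\min_jW_j(D).\tag{5}$$

After each query, the agents run (5) for all classes in parallel and flood the results. Within $2D$ steps, they all know the answers of every class and its value of $\mu$. Put

$$H=D\log_2m,\qquad K=\lceil(18\kappa^2H^2)^{1/3}\rceil,\qquad n=\lceil18\kappa^2/K\rceil,\qquad \beta=\frac{K\varepsilon}{3R^2}.$$

The algorithm starts with $y=0$ and works in epochs. At the start of an epoch, the fraction $p_C$ of every class $C$ is known, and we set $r(C)=C$.

1. Run (2) with centre $y$, and then query $\bar x$. After each query, replace every $r(C)$ by its subclass of largest $\mu$, breaking ties lexicographically by the answers. Take $g^s$ to be the $p_C$-weighted sum of the subgradients of the updated classes $r(C)$.
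2. Take a census of the current classes. Call $i\in C$ a *defector* if it lies outside the final $r(C)$. Let $\delta$ be the fraction of defectors.
3. If $\delta>H/K$, reject the epoch and restore the starting point $x^0$. The oracle answers are kept. Otherwise accept the epoch and replace $y$ by $\bar x-e/\beta$, where
$$e=\frac1m\sum_C\ \sum_{i\in C\setminus r(C)}(g_i-\bar g_C).$$
Here $g_i$ is the subgradient of agent $i$ at $\bar x$, and $\bar g_C$ is the mean of the subgradients of $r(C)$ at $x^0,\dots,x^{n-1}$.

After $K$ accepted epochs, the result is the mean of their points $\bar x$.

**Remark 1.** Balancing sent against received messages is the counting method of [11], [12], [14]. The inequalities (4) remain valid while messages are in transit, so they certify an average without a bound on the delays. In Algorithm 2, following the subclass of largest $\mu$ is the halving rule of online learning [19], and the update of $y$ is an extragradient correction as in [20].

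## III. The Convergence

### A. Main Results

**Theorem 1.** On every network with flooding time $D$, Algorithm 1 satisfies

$$T_\varepsilon\le8\,(N^2+ND+4\Omega),\qquad N=\lceil4\kappa\rceil .$$

It uses $\mathcal X,R,L,\varepsilon$, and none of $m,B,\tau,D$.

All our lower bounds hold even when the algorithm is designed for the network in question.

**Theorem 2.** Let $\kappa\ge100$.

(a) Let $m\ge400$, $B\ge1$, $\tau\ge0$ and $B+3\le D\le\Omega$. There is a network with these parameters on which every algorithm has

$$T_\varepsilon\ge c\,(\kappa^2+D\kappa+\Omega).$$

(b) For every $\tau\ge1$ and infinitely many $m$, there is a fixed digraph with flooding time at most $4\log_2m$ on which every algorithm has $T_\varepsilon\ge m\tau/(4\log_2m)$.

Taking $D=2\Omega$ in Theorem 1 and $D=\Omega$ in Theorem 2 gives the optimal time for the class of networks in [1].

**Corollary 1.** Let $m\ge400$ and $\kappa\ge100$. Over all networks satisfying Assumption 1, the best worst-case convergence time is $\Theta(\kappa^2+\Omega\kappa)$.

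**Remark 2.** Agents with identifiers can compute (3) by flooding, in total time $N^2+ND$. The lower bounds $\kappa^2$ and $D\kappa$ do not use anonymity. The additive term $\Omega$ is therefore exactly the price of anonymity. Determinism matters here, since random bits provide identifiers with high probability.

The term $\Omega$ is the cost of computing even one average. The next results concern networks on which a single average is much cheaper, and ask how often its cost must be paid.

**Theorem 3.** On a fixed digraph with flooding time $D$ and a census procedure of duration $S$, Algorithm 2 satisfies

$$T_\varepsilon=\mathcal O\big(D\kappa^2+(S+D)(\kappa D\log m)^{2/3}\big).$$

**Theorem 4.** Let $\tau\ge3$ and $\kappa\ge100$. For a sufficiently large absolute constant $c'$, let $\mathcal N$ be the class of networks with a collector, $B=1$, flooding time $6$, delays at most $\tau$, and $m\le c'\tau^2\kappa^8$.

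(a) On some network in $\mathcal N$, every algorithm has $T_\varepsilon\ge c(\kappa^2+\tau\kappa)$.

(b) On some fixed digraph in $\mathcal N$, every algorithm has $T_\varepsilon\ge c(\kappa^2+\tau\kappa^{2/3})$.

On $\mathcal N$ a census takes $\tau+7$ steps. Using it for each average in (3), or in Algorithm 2, gives the following.

**Corollary 2.** The best worst-case convergence time over $\mathcal N$ is $\Theta(\kappa^2+\tau\kappa)$. Over the fixed digraphs in $\mathcal N$, it is at least $c(\kappa^2+\tau\kappa^{2/3})$ and at most $\mathcal O\big(\kappa^2+\tau(\kappa\log(\tau\kappa))^{2/3}\big)$.

### B. Proof of Results

We begin with three lemmas for the upper bounds. The first two are standard in kind [6], [7], and we prove them in the form needed here.

**Lemma 1.** Let $\ell\le\varphi$ be the mean of the affine functions $\ell^s(x)=\varphi(x^s)+\langle g^s,x-x^s\rangle$, $0\le s<n$, produced by (2). For every $u\in\mathcal X$,

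$$\varphi(\bar x)-\ell(u)+\beta\langle\bar x-y,\bar x-u\rangle\le\frac\beta2\big(\|x^0-u\|^2-\|x^n-u\|^2\big)+\frac{2L^2}{\beta n}.\tag{6}$$

*Proof:* Put $\theta=\|x^{s+1}-x^s\|$. The optimality condition of (2) gives

$$\langle g^s+\beta(x^{s+1}-y),x^{s+1}-u\rangle\le\frac{\beta n}2\big(\|x^s-u\|^2-\|x^{s+1}-u\|^2-\theta^2\big).$$

We also have $\varphi(x^{s+1})-\ell^s(u)\le2L\theta+\langle g^s,x^{s+1}-u\rangle$ and $2L\theta-\beta n\theta^2/2\le2L^2/(\beta n)$. Combine these and average over $s$. Jensen's inequality for the convex function $x\mapsto\varphi(x)+\beta\langle x-y,x-u\rangle$ then gives (6). ∎

**Lemma 2.** With exact averages in (3), $f(\hat x)-f(x^*)\le7RL/(2N)\le\varepsilon$.

*Proof:* Write $z,v_i$ for the values before a round and $z^+,v_i^+$ for those after it. Then $\sum_iv_i=\sum_iv_i^+=0$, and

$$\bar x_i-z-v_i=(z^+-z)-v_i^+,\qquad \bar x_i-x^*=(z^+-x^*)-(v_i^+-v_i).$$

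With $u=x^*$, the mean over $i$ of the inner products in (6) is therefore

$$\langle z^+-z,z^+-x^*\rangle+\frac1m\sum_i\langle v_i^+,v_i^+-v_i\rangle .$$

This is at least half the increase of $\|z-x^*\|^2+\frac1m\sum_i\|v_i\|^2$ in the round. Averaging (6) over the agents and summing over the rounds gives

$$\sum_{k=1}^N\Big(\frac1m\sum_if_i(\bar x_i(k))-f(x^*)\Big)+\frac\beta{2m}\sum_i\|v_i(N)\|^2\le\beta R^2+\frac{2L^2}\beta .$$

Since $\sum_k\bar x_i(k)=N\hat x-v_i(N)$, we have

$$Nf_i(\hat x)-\sum_kf_i(\bar x_i(k))\le L\|v_i(N)\|\le\frac\beta2\|v_i(N)\|^2+\frac{L^2}{2\beta}.$$

Thus $N(f(\hat x)-f(x^*))\le\beta R^2+5L^2/(2\beta)=7RL/2$. ∎

**Lemma 3.** If $\mathcal P_s=\mathcal P_{s+\Delta}$, then $\mathcal K_{s+\Delta}$ is a single point.

*Proof:* Let $a\in\mathcal K_{s+\Delta}$, and put $\rho_i=a_U/|U|$ for $i\in U$. Choose a block that starts at or after $s$ and whose messages all arrive before time $s+\Delta$.

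In a step $t$ of this block, the history of a class $U$ is sent by exactly the members of $U$. For this message, (4) reads

$$\sum_{(i,j)\in\mathcal E(t),\ i\in U}(\rho_i-\rho_j)\ge0.$$

If $\rho$ is minimal on $U$, no term is positive, so every term vanishes. Hence no link of the block leaves the set on which $\rho$ is minimal. By strong connectivity $\rho$ is constant, and so $a_U=|U|/m$. ∎

*Proof of Theorem 1:* Consider an attempt with $\hat D\ge D$. By Lemma 3, every interval of length $\Delta$ that starts at or after $t_k$ and ends before $s_k$ contains a refinement of the partition. Therefore

$$s_k-t_k\le\Delta\big(1+|\mathcal P_{s_k}|-|\mathcal P_{t_k}|\big).$$

The left side is nonzero only when $\mathcal Q_k\ne\mathcal Q_{k-1}$, which happens at most $m-1$ times. The intervals $[t_k,s_k]$ are disjoint, and $|\mathcal P_t|$ grows by at most $m-1$ in total. The waiting times thus sum to at most $2(m-1)\Delta\le4\Omega$. The attempt needs at most $N^2+N\hat D+4\Omega$ steps, and its result is $\varepsilon$-optimal by Lemma 2.

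If $2^{l-1}\ge N^2+ND+4\Omega$, then attempt $l$ has $\hat D\ge D$ and $N\hat D\le2^{l-1}$, so it succeeds within its $2^l$ steps. Earlier failures do no harm, because histories are always sent correctly. The least such $l$ satisfies $2^{l+1}\le8(N^2+ND+4\Omega)$. ∎

*Proof of Theorem 3:* Because the graph and the delays are fixed, (5) defines the same function $\mu$ whenever it is run. Each $W_j(D)$ is additive in $C$, and it lies in $[1,m^D]$ when $C\ne\emptyset$. Hence $1\le\mu\le m^D$ on nonempty sets, and

$$\mu(C'\cup C'')\ge\mu(C')+\mu(C'')\quad\text{for disjoint }C',C''.$$

The value of $\mu$ on an agent's class thus never increases. When the agent leaves $r(C)$, this value falls by a factor of at least two. Each agent therefore defects in at most $H$ epochs, and the fractions $\delta$ sum to at most $H$. It follows that fewer than $K$ epochs are rejected.

Fix an accepted epoch. For each initial class $C$, let $f_C$ be the function of one member of the final $r(C)$. Let $\ell_C$ be the mean of its linearizations at $x^0,\dots,x^{n-1}$, whose gradient is $\bar g_C$. The epoch is then exactly a run of (2) on $\varphi=\sum_Cp_Cf_C$, with $\ell=\sum_Cp_C\ell_C$.

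An agent $i\in r(C)$ received the same answers as that member, including at $\bar x$. So

$$f_i(\bar x)-f_i(x^*)\le f_C(\bar x)-\ell_C(x^*).$$

For a defector $i\in C$, convexity and $f_C(\bar x)\ge\ell_C(\bar x)$ give

$$f_i(\bar x)-f_i(x^*)\le\langle g_i,\bar x-x^*\rangle\le f_C(\bar x)-\ell_C(x^*)+\langle g_i-\bar g_C,\bar x-x^*\rangle .$$

Averaging over all agents, we obtain

$$f(\bar x)-f(x^*)\le\varphi(\bar x)-\ell(x^*)+\langle e,\bar x-x^*\rangle,\qquad\|e\|\le2LH/K.\tag{7}$$

The new centre $y^+=\bar x-e/\beta$ satisfies

$$\langle e-\beta(\bar x-y),\bar x-x^*\rangle=\beta\langle y-y^+,\bar x-x^*\rangle\le\frac\beta2\big(\|y-x^*\|^2-\|y^+-x^*\|^2\big)+\frac{\|e\|^2}{2\beta}.\tag{8}$$

Add (6) with $u=x^*$, (7) and (8), and sum over the accepted epochs. The squared distances telescope, so the error of the result is at most

$$\frac{\beta R^2}K+\frac{2L^2}{\beta n}+\frac{2L^2H^2}{\beta K^2}=\varepsilon\Big(\frac13+\frac{6\kappa^2}{Kn}+\frac{6\kappa^2H^2}{K^3}\Big)\le\varepsilon .$$

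The running time is at most $2K\big((n+1)(2D+1)+S\big)$. Since $Kn\le18\kappa^2+K$, the theorem follows. ∎

We turn to the lower bounds. By scaling we take $R=L=1$, and $\mathcal X$ is the unit ball. Where orthogonal vectors are chosen, $d$ is fixed beforehand and exceeds the total number of queries, estimates and chosen vectors.

**Lemma 4.** Let $q$ and $M$ be positive integers with $2q+2\le M\le q^2$. There is a strongly connected digraph on $\{1,\dots,M\}$, called a *cluster*, with these properties:

- all in-degrees and out-degrees equal $2q$, and there is no link $(i,i-1)$;
- every vertex other than $1$ is among the last $q$ vertices or has a link to one of them;
- each of the last $q$ vertices has a link to vertex $1$, called the *exit*.

*Proof:* Choose $2q$ offsets in $\{1,\dots,M-2\}$ that include $1,\dots,q$ and all multiples of $q$ in this range. Link $i$ to $i+a$ modulo $M$ for every offset $a$. The last two properties use the multiples of $q$ and the offsets $1,\dots,q$, respectively. ∎

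The next lemma adapts the chain function of [5] so that it can carry decoys. Fix $K\ge2$, and divide time into *windows* of $w$ steps, window $j$ ending at time $jw$. For $1\le j\le K$, let $C_j\subseteq U_j\subseteq\mathcal V$ satisfy

$$|C_j|\ge pm,\qquad|U_j\setminus C_j|\le\frac{pm}{4K}.\tag{9}$$

Suppose that consecutive sets $U_j,U_{j+1}$ are disjoint, and that every agent lies in at most $b$ of the sets $U_j$.

*Stage* $j$ assigns a unit vector $u_{j,i}$ to each $i\in U_j$. These vectors are pairwise equal or orthogonal, and on $C_j$ they equal a common vector $u_j$. Put $\gamma=K^{-1/2}$, $\eta=\gamma/(4K)$, $\xi_0\equiv\gamma$ and $\xi_j(x)=\langle u_j,x\rangle$. For $0\le k\le K$, the instance $I_k$ is

$$f_i(x)=\frac1{\sqrt{2b}}\sum_{j\le k:\ i\in U_j}\big(\xi_{j-1}(x)-\langle u_{j,i},x\rangle-\eta\big)_+ .$$

The oracle uses the subgradient $0$ for every term that vanishes.

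**Lemma 5.** Fix an algorithm, and suppose that every stage $j$ has the following properties.

(i) Its vectors are orthogonal to those of earlier stages, and to all queries and estimates made on $I_{j-1}$ up to time $(j-1)w$.

(ii) If $j<K$, every query $x$ made on $I_j$ by a member of $U_{j+1}$ in window $j$ has $\xi_j(x)\le\eta$.

Then $I_K$ satisfies Assumption 2, and on it every estimate at time $(K-1)w$ has error at least $p/(3\sqrt{bK})$.

*Proof:* The terms of one $f_i$ have orthogonal gradients of norm at most $\sqrt2$, so $f_i$ is $1$-Lipschitz.

We show by induction on $j$ that

$$\text{the executions on }I_{j-1}\text{ and }I_j\text{ agree up to time }(j-1)w.\tag{10}$$

The argument uses only (i) for stage $j$, together with (i) and (ii) for earlier stages. The case $j=1$ is trivial. Let $j\ge2$, and let $i\in U_j$ query $x$ on $I_{j-1}$ before time $(j-1)w$. Then $\langle u_{j,i},x\rangle=0$ by (i).

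If the query lies in window $j-1$, then $\xi_{j-1}(x)\le\eta$ by (ii). If it is earlier, it is also a query on $I_{j-2}$, so $\xi_{j-1}(x)=0$. In both cases the new term vanishes and the answer is unchanged. This proves (10).

By (10) and (i), an estimate $x$ on $I_K$ at time $(K-1)w$ has $\xi_K(x)=0$. Keeping only the terms held by the sets $C_j$,

$$\sqrt{2b}\,f(x)\ge p\sum_{j=1}^K\big(\xi_{j-1}(x)-\xi_j(x)-\eta\big)=\frac{3p\gamma}4 .$$

At the unit vector $x^\circ=\gamma\sum_ju_j$ these terms vanish, and every other term is at most $\gamma$. By (9), $\sqrt{2b}\,f(x^\circ)\le p\gamma/4$. Hence $f(x)-f(x^\circ)\ge p/(2\sqrt{2bK})$. ∎

*Proof of Theorem 2:* For (a), it suffices to prove each of the three terms separately, since the first holds on every network.

*1) The term $\kappa^2$.* This is the classical argument of [4]. Give every agent the function $\max_{1\le j\le T+1}\langle u_j,x\rangle$, and let the oracle return the maximizing vector of least index. Choose the orthonormal vectors $u_j$ successively, each orthogonal to all queries of the steps $t<j$. Choose $u_{T+1}$ orthogonal also to the estimates at time $T$.

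The answers in step $t$ involve only $u_1,\dots,u_{t+1}$, so these choices are consistent. The error at time $T$ is at least $(T+1)^{-1/2}$.

*2) The term $D\kappa$.* Put

$$a=\min\{\max\{B,\tau+1\},\lfloor D/2\rfloor\},\qquad l=\min\{\lfloor D/(2a)\rfloor,\lfloor m/8\rfloor\},\qquad w=la.$$

Either $w\ge D/4$, or $a=\max\{B,\tau+1\}$ and $w\ge ma/9\ge\Omega/18$. In both cases $w\ge D/18$.

Arrange the agents in a directed ring of $2l$ layers, with all links from each layer to the next. Two opposite layers have at least $m/3$ agents each, and the others are singletons. If $a\le\tau+1$, the links are always present and have delay $a-1$. Otherwise they are fast and are present in the steps $t\equiv-1\pmod a$. Assumption 1 holds, and $2w\le D$ is a flooding time.

Let $U_j=C_j$ alternate between the two large layers. Nothing that $U_j$ observes in window $j$ can affect a query of $U_{j+1}$ in that window. By (10), those queries are the same on $I_j$ as on $I_{j-1}$, so we may choose $u_j$ orthogonal to them as well.

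Lemma 5 with $p=1/3$ and $b=K$ gives error at least $1/(9K)$ at time $(K-1)w$. Take $K=\lfloor\kappa/10\rfloor$.

*3) The term $\Omega$.* We use a hub $o$, which has fast links to all agents, and two groups whose sizes differ by at least $m/4$. Let $d=1$ and $f_o=0$. Give one group the function $x$ and the other the function $-x$. A second instance exchanges these functions. If the hub has the same history at time $t$ on both instances, its error is at least $1/4$ on one of them, and $T_\varepsilon>t$.

Let the groups have sizes $\lfloor m/4\rfloor$ and $m-1-\lfloor m/4\rfloor$. Put $q=\lceil\sqrt m\,\rceil$, $w=\max\{B,\tau\}$ and $K=\lfloor m/8\rfloor$.

Number the members of a group $1,\dots,M$. In window $j\le K$, its members $1,\dots,M-j+1$ are *live* and the others are *retired*. At least $m/8\ge2q+2$ members are live. The links of the group are as follows.

- The live agents form a cluster of fast links.
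- Each retired agent has a fast link to the hub.
- The live agents also form the path $M-j+1\to M-j\to\cdots\to1\to o$. If $\tau\ge B$, the path is always present, and all its links except $(1,o)$ are slow. If $\tau<B$, it is fast and is present only in the last step of the window.

After window $K$, the graphs of that window are repeated.

Clusters contain no link $(i,i-1)$, so every pair has one fixed delay, and Assumption 1 holds. By Lemma 4, information from a live agent reaches the exit or a retired agent within two steps, even if the cluster shrinks between them. It then reaches the hub within $B$ steps, and everyone in one more step. So $B+3$ is a flooding time.

All live agents have the same out-degree. Each receives the hub's message and $2q$ cluster messages. The only live agent that no path link enters is $M-j+1$, and it observes the first missing message only after its last transmission as a live agent.

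By induction on the steps, the live agents of a group therefore share one history. The update of this history, and of the history of the agent retired after each window, depends on the group's function and on the hub's messages, but not on $M$. The hub hears from each group only its exit and its retired agents. Hence the hub's history is the same on both instances up to time $Kw\ge\Omega/27$. This proves (a).

*4) Part (b).* We use the same hub and the same pair of instances. Let $n\ge5$ and $r=2^{n-1}$. One group has layers $0,\dots,r$, and the other has layers $0,\dots,2r-1$. Layer $k$ consists of the agents $(k,l)$, $l\in\mathbb Z_n$. Thus $m=n(3r+1)+1$, and the group sizes differ by at least $m/4$.

Start with a complete digraph on each layer, in which only the links $(k,l)\to(k,l+1)$ are slow. For every layer $k\ge1$, let $2^l$ be the largest power of two dividing $k$, and make these changes.

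- For $k-2^l\le k'<k$, redirect the slow link $(k',l)\to(k',l+1)$ to $(k'+1,l+1)$.
- Redirect $(k,l)\to(k,l+1)$ to $(k-2^l,l+1)$, and make it fast.
- Make the link $(k-2^l,l+2)\to(k-2^l,l+1)$ slow.

For fixed $l$ the intervals $[k-2^l,k]$ are disjoint, so these changes do not conflict. Within its group, every agent still has $n-1$ out-links, one slow in-link and $n-2$ fast in-links. Finally, add a fast link from $(0,0)$ to the hub.

Inside a layer, the links with offsets $\pm2$ and $\pm3$ are fast, so any two agents are joined in two steps. Three steps lead from layer $k$ to layer $k-2^l$, which removes one binary digit $1$ from $k$. Hence $3n+4\le4\log_2m$ is a flooding time.

Only $(0,0)$ has an exceptional out-degree. Every link to a higher layer is slow and advances by exactly one layer. Identify each group by its function. Induction on $t\le r\tau$ then gives three statements simultaneously:

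- the agents of a group in the layers $k\ge t/\tau$ share one history, which is the same on both instances;
- each agent $(k,l)$ with $k<r$ has the same history on both instances, because its in-links have the same sources and delays in both groups;
- the hub has the same history on both instances.

Therefore $T_\varepsilon>r\tau\ge m\tau/(4\log_2m)$. ∎

*Proof of Theorem 4:* The term $\kappa^2$ was proved above for every network. For the other terms, we hide each $u_j$ among decoy vectors that are held by few agents. Put $w=\tau$, $n=16K^3\tau$ and $q=32Kn$, with $K$ chosen at the end.

*The networks.* Three agents $o,o',o''$ are joined to each other by fast links in both directions. The remaining agents are *workers*. In every step they are partitioned into clusters of fast links. In addition:

- $o$ has a fast link to every worker;
- every worker has a slow link to $o'$, which is thus a collector;
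- every exit has a fast link to $o$, and every other worker has a slow link to $o''$.

Each worker has out-degree $2q+2$, and hears only $o$ and $2q$ members of its own cluster. The set $U_j$ consists of one large cluster $C_j$ and $n$ small clusters of size $2q+2$. The small clusters contain at most $q^2/(8K)$ agents in total.

For (b), the sets $U_j$ are disjoint, $|C_j|=q^2$, and the graph never changes. Here $m\le2Kq^2$ and $b=1$.

For (a), the workers are $U_1\cup U_2$, with $|C_1|=|C_2|=q^2$. For $3\le j\le K$ we put $U_j=C_{j-2}$, and rewire this cluster into $C_j$ and $n$ small clusters at the start of window $j$. Here $|C_j|\ge q^2/2$ and $m\le3q^2$, and we take $b=K$.

In both cases (9) holds with $pm=q^2/2$. Every graph is strongly connected, and every pair has a fixed delay. Any five consecutive steps contain three in one window, and these suffice to reach $o$. So $6$ is a flooding time.

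*Common histories.* Workers that have the same function and the same history, and that form a union of clusters, keep a common history. We claim that, on $I_{j-1}$, the members of $U_j$ share one function, and share one history up to time $(j-1)\tau$.

In (b), and for $j\le2$ in (a), they have the zero function and form a union of clusters from the start. For $j\ge3$ in (a), the set $U_j=C_{j-2}$ lies in all earlier large clusters of the same parity, so its members share one function. They share one history at time $(j-3)\tau$, by induction and (10). They form one cluster throughout windows $j-2$ and $j-1$, which proves the claim. As with (10), property (ii) is not needed for the last stage involved.

*Choice of stage $j$.* Choose $n+1$ orthonormal vectors satisfying (i), and assign one to each cluster of $U_j$ in any order. By (10), the execution before window $j$ does not depend on the order.

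During window $j$, agent $o$ receives from $U_j$ exactly one message per assigned vector in each step. The messages that $o'$ and $o''$ receive from workers were sent before the window. Induction over the steps of the window now gives two statements:

- the history of a member of $U_j$ depends only on its assigned vector, and not on its cluster or on the order;
- the histories of all other agents do not depend on the order.

Let $j<K$. By the claim, the members of $U_{j+1}$ make at most $\tau$ distinct queries in window $j$, and these do not depend on the order. By Bessel's inequality, a point of the unit ball has inner product greater than $\eta$ with fewer than $\eta^{-2}=16K^3$ of the vectors. Since $n+1>16K^3\tau$, some vector has inner product at most $\eta$ with all these queries. Assign it to $C_j$. Then (ii) holds.

*Conclusion.* In (a) we have $p\ge1/6$, and Lemma 5 gives error at least $1/(18K)$ at time $(K-1)\tau$. Take $K=\lfloor\kappa/20\rfloor$.

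In (b) we have $p\ge1/(4K)$, and the error is at least $1/(12K^{3/2})$. Take $K=\lfloor(\kappa/13)^{2/3}\rfloor$.

Since $q=512K^4\tau$, both networks have $\mathcal O(\tau^2\kappa^8)$ agents. ∎

## IV. Examples

Both examples are analytic.

### A. One Redundant Slow Link

Take a directed 2-cycle, a directed 3-cycle, and a hub linked in both directions to these five agents. Give one link from the 3-cycle to the hub the delay $\tau$, and let all other links be fast. Then $3$ is a flooding time, for every $\tau$.

During the first $\tau$ steps, the hub receives two messages per step from each cycle, and no agent can tell which cycle is larger. Give the cycles the functions $Lx$ and $-Lx$ on $[-R,R]$, in either order, and give the hub the zero function. Every algorithm then has worst-case error at least $RL/6$ at time $\tau$.

If the slow link is deleted, Theorem 1 gives a convergence time independent of $\tau$. Adding one redundant link can therefore slow every anonymous algorithm by an arbitrary amount.

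### B. An Eight-Agent Network

One network simulated in [1] has $m=8$, $B=4$ and $\tau=4$, so $\Omega=68$. The bound of [1] certifies accuracy $\varepsilon$ after order $\Gamma\kappa^2$ steps, where its constant satisfies $\Gamma\ge m^{2\Omega}=8^{136}$.

Here $(m-1)\Delta=84$ is a flooding time, so Theorem 1 certifies the same accuracy after $8(N^2+84N+272)$ steps, with $N=\lceil4\kappa\rceil$. This compares guarantees only, and PS-DDA sends much shorter messages.

## V. Conclusions

For deterministic anonymous agents that know their out-degrees, the optimal worst-case convergence time is $\Theta(\kappa^2+D\kappa+\Omega)$ in the range of Theorem 2. The dependence on the maximum delay suggested in [1] is thus unavoidable, but it is linear rather than exponential. On the class $\mathcal N$, where one average costs $\mathcal O(\tau)$ steps, time variation raises the delay term from $\tau\kappa^{2/3}$, up to a logarithm, to $\tau\kappa$.

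Two questions remain. Algorithm 1 sends whole histories, which take up to $m(t+1)$ records when repeated parts are shared. We do not know whether its time bound can be reached with messages as short as those of push-sum. Also, Theorem 3 is nearly optimal for constant $D$, but we have not determined the best dependence on $D$ for fixed digraphs.

## References

[1] C. Wang, S. Xu, D. Yuan, B. Zhang and Z. Zhang, "Push-sum distributed dual averaging for convex optimization in multi-agent systems with communication delays," arXiv:2112.01731, 2021.

[2] A. Nedić and A. Ozdaglar, "Distributed subgradient methods for multi-agent optimization," *IEEE Trans. Autom. Control*, 2009.

[3] J. C. Duchi, A. Agarwal and M. J. Wainwright, "Dual averaging for distributed optimization: Convergence analysis and network scaling," *IEEE Trans. Autom. Control*, 2012.

[4] A. S. Nemirovski and D. B. Yudin, *Problem Complexity and Method Efficiency in Optimization*. Wiley, 1983.

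[5] Y. Arjevani and O. Shamir, "Communication complexity of distributed convex learning and optimization," *NeurIPS*, 2015.

[6] G. Lan, S. Lee and Y. Zhou, "Communication-efficient algorithms for decentralized and stochastic optimization," *Math. Program.*, 2020.

[7] K. Scaman, F. Bach, S. Bubeck, Y. T. Lee and L. Massoulié, "Optimal algorithms for non-smooth distributed optimization in networks," *NeurIPS*, 2018.

[8] D. Kovalev, E. Borodich, A. Gasnikov and D. Feoktistov, "Lower bounds and optimal algorithms for non-smooth convex decentralized optimization over time-varying networks," arXiv:2405.18031, 2024.

[9] K. I. Tsianos, S. Lawlor and M. G. Rabbat, "Push-sum distributed dual averaging for convex optimization," *IEEE CDC*, 2012.

[10] A. Nedić and A. Olshevsky, "Distributed optimization over time-varying directed graphs," *IEEE Trans. Autom. Control*, 2015.

[11] J. M. Hendrickx and J. N. Tsitsiklis, "Fundamental limitations for anonymous distributed systems with broadcast communications," *Allerton Conference*, 2015.

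[12] B. Charron-Bost and P. Lambein-Monette, "Know your audience," arXiv preprint, 2023.

[13] G. A. Di Luna and G. Viglietta, "Computing in anonymous dynamic networks is linear," *IEEE FOCS*, 2022.

[14] G. Viglietta, "History trees and their applications," *SIROCCO*, 2024.

[15] G. A. Di Luna and G. Viglietta, "Computation in anonymous directed dynamic networks: Exact worst-case termination time and network-wise intractability," arXiv:2611.01761, 2026.

[16] G. A. Di Luna and R. Baldoni, "Brief announcement: Investigating the cost of anonymity on dynamic networks," *ACM PODC*, 2015.

[17] K. I. Tsianos and M. G. Rabbat, "Distributed consensus and optimization under communication delays," *Allerton Conference*, 2011.

[18] A. Tyurin and P. Richtárik, "On the optimal time complexities in decentralized stochastic asynchronous optimization," arXiv:2405.16218, 2024.

[19] N. Littlestone, "Learning quickly when irrelevant attributes abound: A new linear-threshold algorithm," *Machine Learning*, 1988.

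[20] M. V. Solodov and B. F. Svaiter, "A hybrid approximate extragradient-proximal point algorithm using the enlargement of a maximal monotone operator," *Set-Valued Analysis*, 1999.
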